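\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Viability for SDEs in a Gelfand triple: counterexamples and a short
proof of a corrected criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ciotir, Ionescu and Rotenstein state that viability of a closed random set
$K\subset V$ for
\[
dX_t=A(X_t)\,dt+B(X_t)\,dW_t,
\]
in a Hilbert--Gelfand triple $V\subset H\subset V^*$, is equivalent to a
tangent condition and to a contingent condition. We show that this is false
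as stated. For the heat equation, a closed hyperplane satisfies both
conditions without being viable. We then give a short proof of a corrected
equivalence. It applies to weakly closed sets, including all closed convex
ones, and assumes that the coefficients are compatible with the norm of $V$.
The tangent and contingent sets are amended, chiefly by a one-step bound on
that norm, and superlinear drifts require more integrable initial data. The
one-step bound can be omitted for two classes of constraints. Sufficiency
follows from an elementary inequality applied to a penalized distance.
\end{abstract}

\section{Introduction}

\subsection{State of the art}

A set is viable for an evolution equation if solutions that start in the set
remain there. Aubin and Da Prato \cite{AD} characterized this property for
finite-dimensional It\^o equations by means of stochastic contingent sets.
In infinite dimensions, Goreac \cite{G} characterized approximate viability
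for semilinear stochastic systems, and Jiang and Keller \cite{JK} treated
deterministic inclusions in a Gelfand triple. Both construct maximal
approximate solutions. For linear deterministic equations and convex sets,
there are criteria in terms of the projection in $H$, due to Ouhabaz \cite{O}
and to Arendt, Dier and Ouhabaz \cite{ADO}. Bhaskaran and Tappe \cite{BT}
study finite-dimensional invariant manifolds for variational SPDEs.

The closest work is that of Ciotir, Ionescu and Rotenstein \cite{CIR}, on the
variational equation
\begin{equation}\label{eq}
dX_t=A(X_t)\,dt+B(X_t)\,dW_t .
\end{equation}
Their Theorem 3.1 asserts that, for a nonempty closed random set $K\subset V$,
the following are equivalent:
\begin{itemize}
\item[(i)] $K$ is viable;
\item[(ii)] $(A(x),B(x))$ lies in the variational tangent set at every $x\in K$;
\item[(iii)] $(A(x),B(x))$ lies in the variational contingent set at every $x\in K$.
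\end{itemize}
They offer two arguments for sufficiency. One extends the coefficients by
projection and expands a squared $V^*$-distance into eight terms. The other
builds approximate solutions with Zorn's lemma.

\subsection{Contributions}

\emph{The theorem cannot be proved at its stated strength, because it is
false.} Example \ref{plane} refutes (ii)$\Rightarrow$(i) and
(iii)$\Rightarrow$(i), even for convex $K$. Example \ref{circle} refutes
(i)$\Rightarrow$(iii). The main obstruction is that a point at $V^*$-distance
zero from a closed subset of $V$ need not belong to it.

Theorem \ref{main} restores the equivalence, with the following changes.
\begin{enumerate}
\item $K$ is sequentially weakly closed in $V$. It may still be random and
nonconvex.
\item The points $z\in K$ that realize tangency at $x$ with step $h$ satisfy
$\E\|z\|_V^2\le(1+Mh)\E\|x\|_V^2$, for a fixed $M$.
\item The noise remainder in the contingent set is conditionally centered,
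instead of centered and independent of the past.
\item If $A$ grows with exponent $p-1$, initial data lie in
$L^{2(p-1)}(\Omega;V)$. This changes nothing when $p=2$.
\item The dual positivity hypothesis is replaced by $(H_6')$ below, a
condition on both drift and noise. It follows from properties that are used
in the proof in \cite{CIR} but are not among the hypotheses there.
\item The drift remainder in the tangent set is right-continuous, instead of
continuous.
\end{enumerate}
Our examples show that none of the first four changes, nor the noise part of
the fifth, can simply be dropped from Theorem \ref{main}. We do not know
whether the others can. Theorem \ref{second} removes the second change when
$V=H$, when $K$ is uniformly bounded in $V$, and when $K$ is convex with an
$H$-projection of linear growth in $V$.

The simplification comes from working with
\[
\varphi(s)=\E\min_{y\in K}\big(\|X_s-y\|_H^2+\varepsilon\|y\|_V^2\big).
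\]
The penalty provides a minimizer in $K$, where tangency is available. The
distance is taken in $H$, where monotonicity applies. A single inequality,
\eqref{key}, then replaces the eight-term expansion. We need neither
extended coefficients nor approximate solutions.

Several ingredients are borrowed. Differentiating a mean-square distance, and
the scheme of Steps I and II, come from \cite{AD,CIR}. Tangency was coupled
with a growth bound on a lower semicontinuous functional by Oharu and
Takahashi \cite{OT}, and conditional expectations enter the tangency
condition in \cite{G}. Inequality \eqref{key} is the usual energy estimate for
the implicit Euler scheme; see for instance \cite{GM}. Lemma \ref{reg} uses
the Yosida approximation of the norm, as in \cite{L,CIR}.

Section \ref{frame} contains the hypotheses and examples, Section
\ref{results} the statements, and Section \ref{proofs} the proofs. The
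counterexamples are verified in the Appendix. No result of \cite{CIR} is used.

\section{Framework and spaces setup}\label{frame}

Let $V\subset H\subset V^*$ be a Gelfand triple of separable real Hilbert
spaces, with norms $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$. The duality
$\langle\cdot,\cdot\rangle$ extends the scalar product of $H$. Let $W$ be a
cylindrical Wiener process on a separable Hilbert space $U$, on a complete
probability space whose filtration $(\F_t)$ satisfies the usual conditions.
We write $|\cdot|_2$ for the Hilbert--Schmidt norm of $L_2(U,H)$, and fix
$T>0$.

\begin{remark}
Let $J:V\to V^*$ be the duality map. For $\lambda>0$ put
$J_\lambda=J(I+\lambda J)^{-1}$ and $R_\lambda=J_\lambda^{1/2}$. By the
spectral theorem, these operators are symmetric and bounded on each of $V$,
$H$, $V^*$, and
\[
|R_\lambda u|\uparrow\|u\|\quad\text{as }\lambda\downarrow0,\qquad u\in H,
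\]
where $\|u\|=\infty$ for $u\notin V$.
\end{remark}

The maps $A:V\times\Omega\to V^*$ and $B:V\times\Omega\to L_2(U,H)$ are
$\mathcal B(V)\otimes\F_0$-measurable. We assume that the following hold
almost surely, for all $u,v\in V$, with deterministic positive constants and
$p>1$.

\medskip\noindent\textbf{Hypotheses I.}
\begin{itemize}
\item[$(H_1)$] $A$ is hemicontinuous.
\item[$(H_2)$] $\langle A(u)-A(v),u-v\rangle+|B(u)-B(v)|_2^2\le C_0|u-v|^2$.
\item[$(H_3)$] $\langle A(u),u\rangle+|B(u)|_2^2\le C_1|u|^2-C_2\|u\|^p$.
\item[$(H_4)$] $\|A(u)\|_*\le C_3\|u\|^{p-1}$.
\end{itemize}
\textbf{Hypotheses II.}
\begin{itemize}
\item[$(H_5)$] $A:V\to V^*$ is Lipschitz on bounded sets.
\item[$(H_6')$] $\langle A(u),J_\lambda u\rangle\le L\|u\|^2$ for all
$\lambda>0$, and $\|B(u)\|_{L_2(U,V)}^2\le L\|u\|^2$.
\item[$(H_7)$] $B$ is linear and $|B(u)|_2^2\le M_B|u|^2$.
\end{itemize}
Near $u=0$, conditions $(H_3)$--$(H_5)$ give $\|u\|^p\le C\|u\|^2$, so
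$p\ge2$. We set $q=2(p-1)$, so that $q\ge p\ge2$.

\begin{remark}
These are the hypotheses of \cite{CIR}, except that $(H_6')$ replaces
\begin{itemize}
\item[$(H_6)$] $\langle A(u),J_\lambda u\rangle\le0$ whenever $Ju\in H$ and
$A(u)\in H$.
\end{itemize}
The proof of \cite[Lemma 4.1]{CIR} applies this inequality at points known
only to lie in $V$, and it uses the identity $R_\lambda B(u)=B(R_\lambda u)$.
If both hold on $V$, then $(H_6')$ follows from $(H_7)$. When $V=H$ with the
same norm, $(H_6')$ follows from $(H_3)$ and $(H_7)$.
\end{remark}

We use the following classical result; see \cite[Theorems 4.2.4 and 4.2.5]{PR}.

\begin{theorem}[Pardoux; Krylov and Rozovskii]\label{wp}
Under Hypotheses I, for each $x\in L^2(\Omega,\F_t;H)$, equation \eqref{eq}
has a unique adapted solution $X=X^{t,x}$ with $X_t=x$ in
\[
L^p([t,T]\times\Omega;V)\cap L^2(\Omega;C([t,T];H)).
\]
Moreover, let $Y$ in this space satisfy $dY=f\,ds+G\,dW$, where
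$f\in L^{p/(p-1)}([t,T]\times\Omega;V^*)$ and
$G\in L^2([t,T]\times\Omega;L_2(U,H))$ are progressively measurable. Then
$d|Y|^2=(2\langle f,Y\rangle+|G|_2^2)\,ds+2\langle Y,G\,dW\rangle$.
\end{theorem}

\subsection{Some motivating examples}

Each example below satisfies all the original hypotheses $(H_1)$--$(H_7)$,
with $U=\mathbb R$. The first four also satisfy $(H_6')$. By the \emph{heat
equation} we mean the Dirichlet problem on $(0,\pi)$ in Fourier coordinates:
$H=\ell^2$ with basis $(e_k)_{k\ge1}$, and
\[
\|u\|^2=\sum k^2u_k^2,\qquad\|u\|_*^2=\sum k^{-2}u_k^2,\qquad
Ae_k=-k^2e_k,\qquad B=0 .
\]

\begin{example}[A hyperplane]\label{plane}
For the heat equation, the closed subspace $K=\{u\in V:\sum u_k=0\}$
satisfies (ii) and (iii) exactly as defined in \cite{CIR}. It is not viable.
\end{example}

\begin{example}[A sphere]\label{sphere}
For the heat equation, $K=\{u\in V:\|u\|=1\}$ satisfies (iii), together with
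the one-step bound for $M=0$. It is not viable.
\end{example}

\begin{example}[Brownian motion on a circle]\label{circle}
Let $V=H=\mathbb C\simeq\mathbb R^2$, $A(u)=-u/2$ and $B(u)=iu$. The unit
circle is viable, but (iii) fails if the noise remainder must be independent
of the past.
\end{example}

\begin{example}[A cubic drift]\label{cubic}
Let $K=V=H=\mathbb R$, $A(u)=-u^3$ and $B=0$. Then $K$ is viable, but (iii)
fails at each $x\in L^2\setminus L^6$.
\end{example}

\begin{example}[Rough noise]\label{rough}
Add to the heat equation the noise $B(u)=u_1g$, where $g\in H\setminus V$.
Then $K=V$ is viable, but (iii) with the one-step bound fails for every $M$.
\end{example}

\section{Main viability results}\label{results}

Let $K_\omega\subset V$ be nonempty closed sets such that
$\omega\mapsto\operatorname{dist}_V(u,K_\omega)$ is $\F_0$-measurable for
each $u\in V$. Put
\[
\K_t=\{x\in L^q(\Omega,\F_t;V):x\in K\text{ a.s.}\}.
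\]

\begin{definition}
$K$ is \emph{viable} if $X_s^{t,x}\in K$ a.s.\ whenever $0\le t\le s\le T$
and $x\in\K_t$.
\end{definition}

Fix $\delta\in(0,1/2)$. In the next two definitions $t<T$, $x\in\K_t$, and
$(\gamma,v)$ is $\F_t$-measurable with values in $V^*\times L_2(U,H)$.

\begin{definition}
The pair $(\gamma,v)$ belongs to the \emph{tangent set} $\mathcal S_K(t,x)$
if there are adapted processes $\alpha$, right-continuous in $V^*$, and
$\beta$, continuous in $L_2(U,H)$, such that
\begin{equation}\label{Ssmall}
\E\sup_{[t,t+h]}\|\alpha\|_*^2+h^{-2\delta}\,\E\sup_{[t,t+h]}|\beta|_2^2
\longrightarrow0\qquad(h\downarrow0),
\end{equation}
and such that, for each small $h>0$,
\[
z(h)=x+\int_t^{t+h}(\gamma+\alpha_r)\,dr+\int_t^{t+h}(v+\beta_r)\,dW_r
\]
belongs to $L^2(\Omega;V)$ and lies in $K$ a.s.
\end{definition}

\begin{definition}
The pair $(\gamma,v)$ belongs to the \emph{contingent set}
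$\mathcal T_K(t,x)$ if there are $h_n\downarrow0$ and
$\F_{t+h_n}$-measurable $\alpha_n,\beta_n$ such that
\begin{equation}\label{Tsmall}
\E\|\alpha_n\|_*^2+\E|\beta_n|^2\longrightarrow0,\qquad
\E(\beta_n\mid\F_t)=0,
\end{equation}
and such that
\begin{equation}\label{zn}
z_n=x+h_n\gamma+v(W_{t+h_n}-W_t)+h_n\alpha_n+h_n^{1/2+\delta}\beta_n
\end{equation}
belongs to $L^2(\Omega;V)$ and lies in $K$ a.s.
\end{definition}

The definitions in \cite{CIR} take $x\in L^2(\Omega;V)$, $\alpha$ continuous,
and $\beta_n$ centered and independent of $\F_t$.

For $M\ge0$ we define $\mathcal S_K^M(t,x)$ and $\mathcal T_K^M(t,x)$ by
adding the \emph{one-step bound}
\begin{equation}\label{energy}
\E\|z\|^2\le(1+Mh)\,\E\|x\|^2,
\end{equation}
for $z=z(h)$ and for $(z,h)=(z_n,h_n)$ respectively.

\begin{theorem}\label{main}
Assume Hypotheses I and II, and let the sets $K_\omega$ be sequentially
weakly closed in $V$. The following are equivalent.
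\begin{itemize}
\item[(i)] $K$ is viable.
\item[(ii)] There is $M$ such that $(A(x),B(x))\in\mathcal S_K^M(t,x)$ for
all $t<T$ and $x\in\K_t$.
\item[(iii)] There is $M$ such that $(A(x),B(x))\in\mathcal T_K^M(t,x)$ for
all $t<T$ and $x\in\K_t$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{second}
Under the assumptions of Theorem \ref{main}, suppose that one of the
following holds, with a deterministic constant $C$.
\begin{itemize}
\item[(a)] $\|y\|\le C(1+|y|)$ for all $y\in K_\omega$.
\item[(b)] $K_\omega$ is convex, each $u\in V$ has a nearest point
$Pu\in K_\omega$ for the norm of $H$, and $\|Pu\|\le C(1+\|u\|)$.
\end{itemize}
Then the equivalence also holds with $\mathcal S_K,\mathcal T_K$ in place of
$\mathcal S_K^M,\mathcal T_K^M$.
\end{theorem}

Case (a) includes every closed random set in finite dimension. Case (b) is
modeled on the projection condition of \cite{O,ADO}. It includes the cone of
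nonnegative functions in $H_0^1\subset L^2$, where $Pu=u^+$.

\section{Proofs of the main results}\label{proofs}

The letter $C$ denotes a constant that may change between occurrences. For
$w\in V$, $a\in H$ and $f\in V^*$, the inequality
$2\langle a,w\rangle\le|a|^2+|w|^2$ gives
\begin{equation}\label{key}
|w|^2\le\langle a+f,w\rangle\quad\Longrightarrow\quad
|w|^2\le|a|^2+2\langle f,w\rangle .
\end{equation}
The premise holds in particular when $w=a+f$. The conclusion does not involve
the $H$-norm of $f$, so it can absorb errors that are small only in $V^*$.

\begin{lemma}\label{reg}
Assume Hypotheses I and II, and let $x\in L^q(\Omega,\F_t;V)$. Then
$X=X^{t,x}$ has right-continuous paths in $V$, and
\[
\E\sup_{[t,T]}\|X\|^q<\infty,\qquad\E\|X_s\|^2\le e^{3L(s-t)}\,\E\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Apply the It\^o formula of Theorem \ref{wp} to $R_\lambda X$. By $(H_6')$,
for $t\le r\le s\le T$,
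\begin{equation}\label{ito}
|R_\lambda X_s|^2\le|R_\lambda X_r|^2+3L\int_r^s\|X_u\|^2du
+N_s^\lambda-N_r^\lambda,
\end{equation}
where $N^\lambda=2\int_t^\cdot\langle R_\lambda X,R_\lambda B(X)\,dW\rangle$
satisfies $d[N^\lambda]\le4L|R_\lambda X|^2\|X\|^2ds$.

Let $\tau_k$ be the first time $s\ge t$ at which
$|X_s|+\int_t^s\|X_u\|^2du\ge k$, or $T$ if there is none. Put
\[
Y=\sup_{[t,s\wedge\tau_k]}|R_\lambda X|\in L^q(\Omega),\qquad
I=\int_t^{s\wedge\tau_k}\|X_u\|^2du\le k .
\]
The Burkholder--Davis--Gundy inequality gives
$\E Y^q\le C\,\E(\|x\|^q+I^{q/2}+Y^{q/2}I^{q/4})$, with $C$ independent of
$\lambda$ and $k$. Absorb $Y$ by Young's inequality and let
$\lambda\downarrow0$. The function
$F(s)=\E\sup_{[t,s\wedge\tau_k]}\|X\|^q$ is then bounded, and
\[
F(s)\le C\,\E\|x\|^q+C\,\E I^{q/2}\le C\,\E\|x\|^q+C\int_t^sF(r)\,dr .
\]
Gronwall's lemma and $k\to\infty$ give the first bound. Hence $N^\lambda$ is
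a martingale. For the second bound, take expectations in \eqref{ito} with
$r=t$, let $\lambda\downarrow0$, and apply Gronwall's lemma again.

Let $N=2\int_t^\cdot(X,B(X)\,dW)_V$. By dominated convergence
$[N^\lambda-N]_T\to0$ a.s., so $N^\lambda\to N$ uniformly, a.s.\ along a
sequence $\lambda\downarrow0$. Passing to the limit in \eqref{ito} shows
that, almost surely, $\limsup_{s\downarrow r}\|X_s\|\le\|X_r\|$ for all
$r<T$. The paths are bounded in $V$ and continuous in $H$, hence weakly
continuous in $V$. These two facts give right-continuity in $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]\mbox{}

\smallskip\noindent\textbf{Step I: (i)$\Rightarrow$(ii).}
Let $X=X^{t,x}$ and $S=\sup_{[t,T]}\|X\|$, and set
\[
\alpha_r=A(X_r)-A(x),\qquad\beta_r=B(X_r-x).
\]
Then $z(h)=X_{t+h}$. It lies in $K$ by (i), and satisfies \eqref{energy} with
$M=3Le^{3LT}$ by Lemma \ref{reg}. The process $\alpha$ is right-continuous,
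vanishes at $t$, and is bounded in $V^*$ by $2C_3S^{p-1}\in L^2(\Omega)$.
So the first term of \eqref{Ssmall} tends to zero. For $t\le r\le t+h$,
inequality \eqref{key} and $(H_4)$ give
\[
|X_r-x|^2\le\Big|\int_t^rB(X_u)\,dW_u\Big|^2+4C_3hS^p .
\]
By Doob's inequality and $(H_7)$, $\E\sup_{[t,t+h]}|\beta|_2^2=O(h)$. As
$2\delta<1$, this proves \eqref{Ssmall}.

\smallskip\noindent\textbf{Step II: (ii)$\Rightarrow$(iii).}
For any sequence of small steps $h_n\downarrow0$, take
\[
\alpha_n=\frac1{h_n}\int_t^{t+h_n}\alpha_r\,dr,\qquad
\beta_n=\frac1{h_n^{1/2+\delta}}\int_t^{t+h_n}\beta_r\,dW_r .
\]
Then $z_n=z(h_n)$. Jensen's inequality, the It\^o isometry and the martingale
property turn \eqref{Ssmall} into \eqref{Tsmall}.

Viability was used in Step I only to place $z(h)$ in $K$. Thus we have also
proved:
\begin{itemize}
\item[$(*)$] for every $x\in L^q(\Omega,\F_t;V)$ and every $h_n\downarrow0$,
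the variables $X_{t+h_n}^{t,x}$ have an expansion
\eqref{Tsmall}--\eqref{zn} with $(\gamma,v)=(A(x),B(x))$.
\end{itemize}

\noindent\textbf{Step III: (iii)$\Rightarrow$(i).}
Let $x\in\K_t$, $X=X^{t,x}$ and $\varepsilon>0$. Define
\[
D(u)=\min_{y\in K}\big(|u-y|^2+\varepsilon\|y\|^2\big),\qquad
\varphi(s)=\E D(X_s).
\]
The minimum is attained, because minimizing sequences are bounded in $V$ and
$K$ is sequentially weakly closed. Since $\sqrt D$ is $1$-Lipschitz on $H$,
the function $\varphi$ is continuous. Also
$\varphi(t)\le\varepsilon\E\|x\|^2$.

Fix $s\in[t,T)$ and an $\F_s$-measurable minimizer $y$ for
$D(X_s)$.\footnote{On a complete probability space, a map with nonempty
closed values in a Polish space is measurable if and only if its graph is
measurable, and it then has a pointwise dense sequence of measurable
selections \cite[Theorem 8.1.4]{AF}. Applied to $K$, this shows that $D(X_s)$
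is $\F_s$-measurable. The set of minimizers then has a measurable graph, so
it has a measurable selection.}
Comparison with $x\in K$ gives
$\varepsilon\|y\|^2\le|X_s-x|^2+\varepsilon\|x\|^2$, so $y\in\K_s$. Let
$h_n,z_n$ be given by (iii) at $(s,y)$, and put
\[
w=X_s-y,\qquad w_n=X_{s+h_n}-z_n .
\]
By uniqueness, $(*)$ applies to $X$ restarted from $X_s$ at time $s$.
Subtracting the two expansions gives
\begin{equation}\label{diff}
w_n=(w+m_n)+h_ng_n,
\end{equation}
where $g_n\to A(X_s)-A(y)$ in $L^2(\Omega;V^*)$, and the noise terms $m_n$
satisfy
\[
\E(m_n\mid\F_s)=0,\qquad\E|m_n|^2=h_n\E|B(X_s)-B(y)|_2^2+o(h_n).
\]
By \eqref{energy} and Lemma \ref{reg}, $(w_n)$ is bounded in $L^2(\Omega;V)$.
It converges to $w$ in $L^2(\Omega;V^*)$, hence weakly in $L^2(\Omega;V)$.
Applying \eqref{key} to \eqref{diff}, and then $(H_2)$, we obtain
\begin{equation}\label{step}
\begin{aligned}
\E|w_n|^2&\le\E|w|^2+\E|m_n|^2+2h_n\E\langle g_n,w_n\rangle\\
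&=\E|w|^2+h_n\E\big(|B(X_s)-B(y)|_2^2+2\langle A(X_s)-A(y),w\rangle\big)+o(h_n)\\
&\le(1+2C_0h_n)\,\E|w|^2+o(h_n).
\end{aligned}
\end{equation}
Put $c=\max(2C_0,M)$. Since $z_n\in K$, estimates \eqref{step} and
\eqref{energy} yield
\[
\varphi(s+h_n)\le\E|w_n|^2+\varepsilon\E\|z_n\|^2
\le(1+ch_n)\varphi(s)+o(h_n).
\]
So the continuous function $e^{-cs}\varphi(s)$ has nonpositive lower right
Dini derivative at every point of $[t,T)$, and is therefore nonincreasing.

Now fix $s\in[t,T]$ and write $y_\varepsilon$ for a measurable minimizer at
time $s$. We have shown that
\[
\E|X_s-y_\varepsilon|^2+\varepsilon\E\|y_\varepsilon\|^2
\le\varepsilon e^{cT}\E\|x\|^2 .
\]
Along $\varepsilon=2^{-k}$ it follows that $y_\varepsilon\to X_s$ in $H$
a.s., and Fatou's lemma gives $\liminf\|y_\varepsilon\|<\infty$ a.s. For
almost every $\omega$, a subsequence of $y_\varepsilon(\omega)\in K_\omega$
thus converges weakly in $V$ to $X_s(\omega)$. Hence $X_s\in K$ a.s.
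\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Steps I and II are unchanged. We run Step III with $\varepsilon=0$, so that
$\varphi(t)=0$. It suffices to find a minimizer $y\in\K_s$ and to prove
$\varphi(s+h_n)\le(1+2C_0h_n)\varphi(s)+o(h_n)$. Then $\varphi\equiv0$, and
so $X_s=y\in K$.

(a) Minimizing sequences are bounded in $H$, hence in $V$, so the minimum is
attained. From $|y|\le2|X_s|+|x|$ we get $y\in\K_s$. Since
$|z|^2\le\|z\|\,\|z\|_*$, the assumption gives $\|z\|\le2C+C^2\|z\|_*$ on
$K$. By \eqref{zn}, $(z_n)$ is therefore bounded in $L^2(\Omega;V)$. This is
all that \eqref{step} required of \eqref{energy}.

(b) Here $y=PX_s\in\K_s$. Put $\widetilde w_n=X_{s+h_n}-PX_{s+h_n}$. This
sequence is bounded in $L^2(\Omega;V)$. It tends to $w$ in $L^2(\Omega;H)$,
because $P$ is nonexpansive in $H$. Since $z_n\in K$, convexity gives
$\langle z_n-PX_{s+h_n},\widetilde w_n\rangle\le0$, that is,
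\[
|\widetilde w_n|^2\le\langle w+m_n+h_ng_n,\widetilde w_n\rangle .
\]
By \eqref{key}, estimate \eqref{step} holds with $\widetilde w_n$ in place of
$w_n$. Its left side is then $\varphi(s+h_n)$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof for Example \ref{plane}]
Here $A=-J$ and $B=0$, so all the hypotheses hold with $p=2$. The functional
$\ell(u)=\sum u_k$ is continuous on $V$, so $K=\ker\ell$ is closed. It is not
viable, since $e_1-e_2\in K$ while
\[
\ell\big(e^{hA}(e_1-e_2)\big)=e^{-h}-e^{-4h}\ne0\qquad(h>0).
\]
Let $x\in L^2(\Omega,\F_t;V)$ lie in $K$. For $0<h\le1/2$ set
\[
\psi_k(h)=h^2(1-h^2)^{k-1},\qquad a(h)=\ell(e^{hA}x),\qquad
z(h)=e^{hA}x-a(h)\psi(h).
\]
Then $\psi(h)\in V$ and $\ell(\psi(h))=1$, so $z(h)\in L^2(\Omega;V)$ lies in
$K$. We have $|\psi_k|\le h^2$. We also have $|\psi_k'|\le2h$, because
$h^2(k-1)(1-h^2)^{k-2}\le h^2\sum_{j\ge0}(1-h^2)^j=1$. Therefore
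\[
\|\psi\|_*\le Ch^2,\qquad\|\psi'\|_*\le Ch,\qquad
|a|\le C\|x\|,\qquad|a'|\le C\|x\|/h,
\]
where the last bound follows from $k^2e^{-hk^2}\le1/h$. In particular
$\|(a\psi)'\|_*\le Ch\|x\|$.

Thus $z$ extends to a $C^1$ curve in $V^*$ on $[0,1/2]$, with $z(0)=x$,
$z'(0)=Ax$ and $\|z'\|_*\le C\|x\|$. Take $\alpha_{t+h}=z'(h)-Ax$ and
$\beta=0$. These processes are adapted and continuous, and \eqref{Ssmall}
holds by dominated convergence. This is (ii) in the sense of \cite{CIR}.
Averaging as in Step II gives (iii) with $\beta_n=0$, which is independent of
$\F_t$.
\end{proof}

\begin{proof}[Proof for Example \ref{sphere}]
The sphere is not viable, since $\|e^{hA}x\|\le e^{-h}\|x\|$. Given
$x\in\K_t$, take $h_n=1/n$. Let $z_n$ consist of the first $n$ coordinates of
$e^{h_nA}x$, plus the nonnegative multiple of $e_{n+1}$ that makes
$\|z_n\|=1$. The difference $z_n-e^{h_nA}x$ is supported on $k>n$ and has
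$V$-norm at most $2$. Its $V^*$-norm is thus at most $2/n^2=o(h_n)$. Hence
$(z_n-x)/h_n\to Ax$ in $L^2(\Omega;V^*)$. This is (iii) with $\beta_n=0$ and
$M=0$.
\end{proof}

\begin{proof}[Proof for Example \ref{circle}]
The solution is $X_s=xe^{i(W_s-W_t)}$, so the circle is viable. Take $0<t<T$
and $x=\operatorname{sign}W_t$. Suppose that \eqref{Tsmall}--\eqref{zn} hold
with $(\gamma,v)=(A(x),B(x))$ and $|z_n|=1$. Put
\[
\xi_n=h_n^{-1/2}(W_{t+h_n}-W_t),\qquad
b_n=2h_n^{\delta-1/2}\operatorname{Re}\beta_n .
\]
We have $2x\operatorname{Re}(z_n-x)=-|z_n-x|^2$, and
$|z_n-x|^2/h_n-\xi_n^2\to0$ in $L^1$. Substituting \eqref{zn} gives
\[
b_n-x(1-\xi_n^2)\longrightarrow0\quad\text{in }L^1 .
\]
Conditionally on $x=\pm1$, the law of $b_n$ thus tends to that of
$\pm(1-\xi^2)$, with $\xi$ standard normal. These two laws differ, since only
the first is bounded above. So $\beta_n$ is not independent of $\F_t$ for
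large $n$.
\end{proof}

\begin{proof}[Proof for Example \ref{cubic}]
In \eqref{zn}, the variables $z_n$, $x$, $\alpha_n$ and $\beta_n$ are square
integrable for large $n$, and $v=0$. This forces $\gamma=-x^3\in L^2$.
\end{proof}

\begin{proof}[Proof for Example \ref{rough}]
We have $\int_0^\infty\|e^{rA}g\|^2dr=|g|^2/2$. Variation of constants and
the It\^o isometry give $\E\|X_s\|^2<\infty$ for every $s$, so $V$ is viable.

Suppose that $(-e_1,g)\in\mathcal T_V^M(0,e_1)$, and put $d_n=z_n-e_1$. By
\eqref{energy} and \eqref{zn},
\[
\E\|d_n\|^2=\E\|z_n\|^2-1-2\E\langle d_n,e_1\rangle=O(h_n).
\]
By the Cauchy--Schwarz inequality, $h_n^{-1}\E(W_{h_n}d_n)$ is bounded in
$V$. By \eqref{zn}, it converges to $g$ in $V^*$. Hence $g\in V$, a
contradiction.
\end{proof}

\end{document}
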